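\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\Leb}{\boldsymbol{\lambda}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\bdet}{\beta_\ast^{\mathrm{det}}}
\newcommand{\bMC}{\beta_\ast^{\mathrm{MC}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Theory-to-Practice Gap in Deep Learning\\
via Copied Neurons and a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grohs and Voigtlaender showed that the rates at which ReLU networks approximate a function
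cannot in general be attained by algorithms that use point samples.
We give a short and elementary proof of their three main theorems,
which concern uniform approximation, approximation in $L^2$, and integration.
All hardness results come from one operation, the copying of neurons in every other layer.
The error bounds for $L^2$ approximation and integration come from one union bound.
The simpler arguments also give stronger results.
We obtain the exact order of uniform approximation for every constraint on the size of the weights,
and the exact orders of $L^2$ approximation and integration
when the depth is unbounded and grows at most polylogarithmically.
\end{abstract}

\section{Introduction}

A learning algorithm sees its target function through finitely many samples.
The existence of a small neural network close to the target
therefore does not mean that such a network can be found.
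Adcock and Dexter \cite{AD} observed this \emph{theory-to-practice gap} numerically,
and Grohs and Voigtlaender \cite{GV} proved it:
on the class of functions approximable to accuracy $n^{-\alpha}$ by networks with $n$ weights,
the best order of convergence in the number of samples stays bounded as $\alpha\to\infty$.
The purpose of this paper is to prove their results in a few pages.

\subsection{Description of Results}

Let $U$ be the unit ball of the approximation space $A^{\alpha,\infty}_{\bl,\bc}([0,1]^d)$.
Here $\bl(n)$ bounds the depth, and $\bc(n)$ the size of the weights,
of the approximating networks with $n$ nonzero weights.
We write $\bdet(U,S)$ and $\bMC(U,S)$ for the optimal orders of deterministic
and Monte Carlo algorithms that approximate a map $S$ on $U$ from point samples.
Section~\ref{sec:setting} contains the definitions.
The architecture enters through $\bl^\ast:=\sup_n\bl(n)\ge2$ and
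\begin{equation}\label{eq:gamma}
  \gamma^\ast:=\sup_{L\in\N,\;L\le\bl^\ast}\ \limsup_{n\to\infty}\
  \frac{\ln\bigl(\bc(n)^L\,n^{\lfloor L/2\rfloor}\bigr)}{\ln n}\in[1,\infty].
\end{equation}
This number is called $\gamma^\sharp$ in \cite{GV}.
With $\liminf$ in place of $\limsup$ one obtains the second exponent
$\gamma^\flat\le\gamma^\ast$ of that paper.
If $\bl^\ast=\infty$, both are infinite.
If $\bl^\ast<\infty$ and $\bc(n)\asymp n^\theta\ln^\zeta(2n)$,
both equal $\theta\bl^\ast+\lfloor\bl^\ast/2\rfloor$.

\subsubsection{Approximation in the uniform norm}

The principal result concerns the embedding $\iota_\infty:U\to C([0,1]^d)$.

\begin{theorem}[combining Theorems~\ref{thm:unif-upper} and~\ref{thm:unif-hard}]\label{thm:A}
If $\bl^\ast\ge3$, then
\[
  \bdet(U,\iota_\infty)=\bMC(U,\iota_\infty)=\frac1d\cdot\frac{\alpha}{\alpha+\gamma^\ast}.
\]
\end{theorem}

This contains \cite[Theorems 1.1, 4.2 and 5.1]{GV}.
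The hardness result there has $\gamma^\flat$ in place of $\gamma^\ast$,
so it determines the order only when the two agree.

\subsubsection{Approximation in \texorpdfstring{$L^2$}{L2}}

Let $\iota_p:U\to L^p([0,1]^d)$ be the embedding.
For $q\in\{\frac12,1\}$ and $\gamma\in[1,\infty]$, put
\begin{equation}\label{eq:mu}
  \mu_q(\gamma):=
  \begin{cases}
    \min\bigl\{q+\frac{\alpha}{\alpha+\gamma},\ \frac{2\alpha}{\alpha+\gamma}\bigr\},
      &\text{if }\alpha+\gamma<2,\\[1mm]
    \min\bigl\{q+\frac{\alpha}{\alpha+\gamma},\ \alpha,\ q+\frac{\alpha-q}{\alpha+\gamma-1}\bigr\},
      &\text{if }\alpha+\gamma\ge2.
  \end{cases}
\end{equation}
Note that $\mu_q(\infty)=\min\{\alpha,q\}$.

\begin{theorem}[special case of Theorems~\ref{thm:Lp} and~\ref{thm:hard}]\label{thm:B}
If $\bl(n)\lesssim\ln^\nu(2n)$ for some $\nu\ge0$, then
\[
  \min\{\alpha,\tfrac12\}\le\bdet(U,\iota_2)\le\bMC(U,\iota_2)\le\mu_{1/2}(\gamma^\ast).
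\]
Equality holds throughout if $\gamma^\ast=\infty$.
\end{theorem}

This contains \cite[Theorem 1.2]{GV}, where the left-hand side is the smaller number
$\frac{\alpha}{2+2\alpha}$.

\subsubsection{Integration}

Let $T_{\int}f:=\int_{[0,1]^d}f(x)\,dx$.

\begin{theorem}[special case of Theorems~\ref{thm:int} and~\ref{thm:hard}]\label{thm:C}
If $\bl(n)\lesssim\ln^\nu(2n)$ for some $\nu\ge0$, then
\begin{align*}
  \min\{\alpha,1\}&\le\bdet(U,T_{\int})\le\mu_1(\gamma^\ast),\\
  \tfrac12+\min\{\alpha,\tfrac12\}&\le\bMC(U,T_{\int})\le\tfrac12+\mu_{1/2}(\gamma^\ast).
\end{align*}
Equality holds throughout if $\gamma^\ast=\infty$.
\end{theorem}

This contains \cite[Theorem 1.3]{GV}, where the left-hand sides are
$\frac{\alpha}{1+2\alpha}$ and $\frac12+\frac{\alpha}{2+2\alpha}$.

\subsubsection{General Comments}

Three changes account for the shorter proof.
\begin{itemize}
\item \emph{One network construction.}
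  We start from an arbitrary shallow network and copy neurons (Lemma~\ref{lem:copy}).
  This replaces the two explicit matrix constructions of \cite[Section 3]{GV},
  each of which has three cases according to the depth.
  The bump for the uniform norm is the pyramid $\max\{0,r-\|x-y\|_1\}$,
  whose height and support need no computation.
\item \emph{Linear averaging.}
  Each of our average-case lower bounds is an affine function of the number of samples,
  so it passes to Monte Carlo algorithms by taking an expectation.
  The reduction lemma and the lemma on random subsets in \cite[Lemmas 2.3 and A.4]{GV}
  are not needed.
\item \emph{Hitting sets in place of concentration.}
  For $L^2$ approximation and integration, \cite{GV} compares empirical means with integrals.
  This takes a learning bound from \cite{CS}, VC-dimension estimates,
  an inequality for empirical processes, and a measurable selection theorem.
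  We use only that $m$ random points miss a set of measure $\eps$
  with probability at most $e^{-m\eps}$.
\end{itemize}

Theorem~\ref{thm:A} is proved without quoting any result.
The same holds for Theorems~\ref{thm:B} and~\ref{thm:C} when $\bc$ grows at most polynomially,
which covers the hypotheses of \cite[Theorems 1.2 and 1.3]{GV}.
Two standard facts on VC dimension are used in Appendix~\ref{app},
solely to extend the error bounds to arbitrary $\bc$, as in \cite[Theorem 8.1]{GV}.

\subsection{Related work}

\subsubsection{Other Proofs of the Gap}

The overall plan, with bumps for hardness and a Lipschitz estimate for uniform recovery,
is that of \cite{GV}.
So are the ideas of making a function steep by alternating wide and narrow layers
and of testing algorithms on signed sums of hat functions.
Section~\ref{sec:unif-upper} is a condensed form of their argument.
Their subsequent paper \cite{GV2} recasts that argument as an embedding into H\"older spaces.
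It also describes $\gamma^\sharp$ by a limit superior \cite[Lemma 2.3]{GV2},
and we borrow this description.

Berner, Grohs and Voigtlaender \cite{BGV} prove non-asymptotic bounds for fixed architectures,
again by constructing bump networks.
The closest earlier simplification is due to Grohs, Lanthaler and Trautner \cite{GLT},
who obtain hardness in every $L^p$, for $\bc\equiv1$, from one randomly placed bump.
They take the bump, its membership in $U$, and the reduction to the average case from \cite{GV}.
Our proof includes these steps.

\subsubsection{Classical Ingredients}

Deducing Monte Carlo lower bounds from averages goes back to Bakhvalov.
See \cite{H} for this method and for variance reduction by subtracting an approximation.
Copying neurons is a common device, and sums over paths underlie the path norms of \cite{NTS}.
For a single $n$, Lemma~\ref{lem:hit} is the ``Occam's razor'' argument of \cite{Occam},
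in the setting of learning from approximate interpolation \cite{ABIS,AB}.
The improved rates come from using it for all $n$ with the same sample.

\subsection{Notation}

We write $\Leb$ for Lebesgue measure and $\|\cdot\|_\infty$ for the supremum norm,
both on $[0,1]^d$, and we set $a/\infty:=0$.
The constants in $\lesssim$ and $\asymp$ may depend on $d,\bl,\bc$ and on all fixed exponents,
but not on $m$, $n$, or $f\in U$.
Statement numbers in \cite{GV} refer to the arXiv version of April 2021.

\subsection{Structure of the paper}

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:rich} constructs elements of $U$.
Sections~\ref{sec:unif-upper} and~\ref{sec:unif-hard} prove Theorem~\ref{thm:A}.
Sections~\ref{sec:upper} and~\ref{sec:hard} treat $L^2$ approximation and integration together.

\section{Sampling complexity on neural network approximation spaces}\label{sec:setting}

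The definitions in this section are those of \cite[Section 2]{GV}.

\subsection{Networks and the unit ball}

Let $\varrho(t):=\max\{0,t\}$, applied componentwise to vectors.
A network with $L$ layers computes a function
$T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_1:\R^d\to\R$,
where $T_jx=A_jx+b_j$.
Its \emph{weights} are the entries of all $A_j$ and $b_j$.
We view it as a graph with neurons in layers $0,\dots,L$,
in which the nonzero entries of $A_j$ are the edges from layer $j-1$ to layer $j$.
Layers $1,\dots,L-1$ are \emph{hidden}.

Fix $d\in\N$, $\alpha>0$, and non-decreasing $\bl,\bc:\N\to\N\cup\{\infty\}$ with $\bl^\ast\ge2$.
Let $\Sigma_n$ consist of the functions computed with at most $\bl(n)$ layers
and at most $n$ nonzero weights, each of modulus at most $\bc(n)$.
These sets increase with $n$.
Scaling the last layer shows that $t\Sigma_n\subset\Sigma_n$ for $|t|\le1$. Put
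\[
  U:=\Bigl\{f\in C([0,1]^d):\ \|f\|_\infty\le1\ \text{ and }
  \inf_{g\in\Sigma_n}\|f-g\|_\infty\le n^{-\alpha}\text{ for all }n\in\N\Bigr\}.
\]
Allowing $f\in L^\infty$ gives the same set, since uniform limits of networks are continuous.
The quasi-norm of $A^{\alpha,\infty}_{\bl,\bc}$ is $\inf\{t>0:f/t\in U\}$.
As $U$ is closed and $tU\subset U$ for $|t|\le1$, its unit ball is exactly $U$.

\subsection{Algorithms and optimal orders}

Let $S$ map $U$ into a Banach space $Y$.
A \emph{deterministic algorithm with $m$ samples} is a map $A(f)=Q(f(x_1),\dots,f(x_m))$,
with $x_i\in[0,1]^d$ and $Q:\R^m\to Y$ arbitrary.
A \emph{Monte Carlo algorithm with $m$ samples} is a family $(A_\omega)$
of deterministic algorithms with $\m(\omega)$ samples, indexed by a probability space,
such that $\m$ and each map $\omega\mapsto A_\omega(f)$ are measurable and $\EE\,\m\le m$.
The optimal errors over these two classes are
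\[
  e_m^{\mathrm{det}}(U,S):=\inf_A\sup_{f\in U}\|Sf-A(f)\|_Y,\qquad
  e_m^{\mathrm{MC}}(U,S):=\inf_{(A_\omega)}\sup_{f\in U}\EE\|Sf-A_\omega(f)\|_Y .
\]
The orders $\bdet(U,S)\le\bMC(U,S)$ are the suprema of all $\beta\ge0$
for which the respective error is $O(m^{-\beta})$.
To bound an order from above, it thus suffices to bound the error from below
for infinitely many $m$.

In the other direction, an algorithm may pick any $f'\in U$ that fits the data and return $Sf'$.
Hence, for any points $x_1,\dots,x_m$,
\begin{equation}\label{eq:fit}
  e_m^{\mathrm{det}}(U,S)\le
  \sup\bigl\{\|Sf-Sf'\|_Y:\ f,f'\in U,\ f(x_i)=f'(x_i)\text{ for all }i\bigr\}.
\end{equation}

\section{Steep functions in the unit ball}\label{sec:rich}

In this section, we show that $U$ contains steep multiples of simple functions.
Call $H$ \emph{shallow of width $w$} if
\[
  H(x)=\sum_{i=1}^w a_i\,\varrho(\langle v_i,x\rangle+t_i)
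  \qquad\text{with }a_i,t_i\in[-1,1],\ v_i\in[-1,1]^d .
\]

\begin{lemma}\label{lem:copy}
Let $H$ be shallow of width $w\le n$, where $n\in\N$, and let $C>0$.
Suppose that $h=H$ and $L\ge2$, or that $h=\varrho\circ H$ and $L\ge3$.
Then $w^{-1}C^Ln^{\lfloor L/2\rfloor}\,h$ is computed by a network with $L$ layers
and at most $2(d+L+1)n$ nonzero weights, each of modulus at most $C$.
\end{lemma}

\begin{proof}
First compute $h$ with $L$ layers and weights in $[-1,1]$.
Layer~1 holds the $w$ neurons of $H$,
and every further hidden layer holds the pair $\varrho(H),\varrho(-H)$,
from which both $H$ and $\varrho(H)$ can be read off linearly.
The map $T_1$ has at most $(d+1)w$ nonzero weights, $T_2$ at most $2w$,
and each later map at most $2$. Only $T_1$ has biases.

Since $\varrho$ is positively homogeneous, replacing each neuron of one hidden layer by $k$ copies,
with the same bias and the same incoming and outgoing edges, multiplies the output by $k$.
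Do this in all $\lfloor L/2\rfloor$ odd hidden layers,
with $k=\lceil n/w\rceil\le2n/w$ in the first and $k=n$ in the others.
No edge joins two odd layers, so the number of nonzero weights becomes at most
$2(d+1)n+4n+2(L-2)n=2(d+L+1)n$.
Multiplying all weights by $C$ now gives the output
$C^L\lceil n/w\rceil n^{\lfloor L/2\rfloor-1}h$, and we scale down the last layer.
\end{proof}

The following consequence is the only property of networks used in the hardness proofs.

\begin{lemma}\label{lem:ball}
Let $\tau<\alpha+\gamma^\ast$.
There are $\kappa>0$ and infinitely many $n\in\N$ with the following property.
Let $H$ be shallow of width $w$, and let $h=H$; if $\bl^\ast\ge3$, we also allow $h=\varrho\circ H$.
Then, for $r>0$,
\[
  \|h\|_\infty\le r,\quad w\le n,\quad w/r\le n^\tau
  \qquad\Longrightarrow\qquad
  \pm\kappa\,n^{-\alpha}\,h/r\in U .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gamma}, there is a finite $L\le\bl^\ast$ with
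$\bc(n)^Ln^{\lfloor L/2\rfloor}\ge n^{\tau-\alpha}$ for infinitely many $n$.
Increasing $L$, we may assume $L\ge\min\{3,\bl^\ast\}$.
Choose an integer $K\ge2(d+L+1)$ with $\bl(K)\ge L$, and put $\kappa:=K^{-\alpha}$.

For such $n$, let $f:=\pm\kappa n^{-\alpha}h/r$.
Since $\kappa n^{-\alpha}/r\le n^{\tau-\alpha}/w$, Lemma~\ref{lem:copy} gives $f\in\Sigma_{Kn}$.
Here we take $C=\bc(n)$, or a sufficiently large $C$ if $\bc(n)=\infty$.
Thus $f\in\Sigma_t$ for $t\ge Kn$.
For $t<Kn$ the zero network is accurate enough, because
$\|f\|_\infty\le(Kn)^{-\alpha}\le t^{-\alpha}\le1$.
\end{proof}

\section{Error bounds in the uniform norm}\label{sec:unif-upper}

Counting paths shows that the factor $C^Ln^{\lfloor L/2\rfloor}$ in Lemma~\ref{lem:copy}
is essentially the largest possible. Sampling on a grid then gives the optimal order.

\begin{theorem}\label{thm:unif-upper}
We have $\bdet(U,\iota_\infty)\ge\frac1d\cdot\frac{\alpha}{\alpha+\gamma^\ast}$.
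\end{theorem}

\begin{proof}
We may assume $\gamma^\ast<\infty$, so that $\bl^\ast<\infty$. Fix $\gamma>\gamma^\ast$.
Let $g\in\Sigma_n$ be computed by an admissible network with $L$ layers.
The change of a neuron is at most $\bc(n)$ times the sum of the absolute changes of its predecessors.
By iteration, $|g(x)-g(y)|\le\bc(n)^L\sum_iP_i\,|x_i-y_i|$,
where $P_i$ is the number of paths from the $i$-th input to the output.
Such a path is determined by its second, fourth, \dots\ edges,
since these contain all its hidden neurons.
Hence $P_i\le n^{\lfloor L/2\rfloor}$, and \eqref{eq:gamma} gives
\[
  |f(x)-f(y)|\lesssim n^{-\alpha}+n^\gamma\|x-y\|_1\qquad\text{for all }f\in U,\ n\in\N .
\]
Let $M:=\lfloor m^{1/d}\rfloor$, divide $[0,1]^d$ into $M^d$ equal cubes, and sample at their centers.
Taking $n=\lceil M^{1/(\alpha+\gamma)}\rceil$, we see that $f,f'\in U$ with the same samples satisfy
$\|f-f'\|_\infty\lesssim M^{-\alpha/(\alpha+\gamma)}$.
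Apply \eqref{eq:fit} and let $\gamma\downarrow\gamma^\ast$.
\end{proof}

\section{Hardness of approximation in the uniform norm}\label{sec:unif-hard}

We complete the proof of Theorem~\ref{thm:A} by hiding a pyramid between the sampling points.

\begin{theorem}\label{thm:unif-hard}
If $\bl^\ast\ge3$, then $\bMC(U,\iota_\infty)\le\frac1d\cdot\frac{\alpha}{\alpha+\gamma^\ast}$.
\end{theorem}

\begin{proof}
Fix $0<u<\tau<\alpha+\gamma^\ast$, and take $\kappa$ and a large $n$ from Lemma~\ref{lem:ball}.
Put $\eta:=\kappa n^{-\alpha}$, $M:=\lceil n^u\rceil$ and $r:=\frac1{2M}$.
Divide $[0,1]^d$ into $N:=M^d$ equal cubes. For each center $y$, the function
\[
  r-\|x-y\|_1=\varrho(r)-\sum_{i=1}^d\bigl(\varrho(x_i-y_i)+\varrho(y_i-x_i)\bigr)
\]
is shallow of width $2d+1$.
By Lemma~\ref{lem:ball}, the pyramid $f_y(x):=\frac\eta r\,\varrho(r-\|x-y\|_1)$
therefore satisfies $\pm f_y\in U$.
It has height $\eta$ and vanishes outside the open cube around $y$.

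Consider a Monte Carlo algorithm with $m:=\lfloor N/2\rfloor$ samples.
For each $\omega$, at least $N-\m(\omega)$ pyramids vanish at all sampling points,
and for these $A_\omega(f_y)=A_\omega(-f_y)$. By the triangle inequality,
\[
  \sum_y\Bigl(\|f_y-A_\omega(f_y)\|_\infty+\|{-f_y}-A_\omega(-f_y)\|_\infty\Bigr)
  \ge2\eta\,\bigl(N-\m(\omega)\bigr).
\]
The right-hand side has expectation at least $\eta N$,
so one of the $2N$ errors on the left has expectation at least $\eta/2$.
Thus $e_m^{\mathrm{MC}}(U,\iota_\infty)\gtrsim n^{-\alpha}\asymp m^{-\alpha/(du)}$
for infinitely many $m$. Let $u\uparrow\alpha+\gamma^\ast$.
\end{proof}

\section{Error bounds for approximation in \texorpdfstring{$L^p$}{Lp} and for integration}
\label{sec:upper}

Throughout this section, we assume $\bl(n)\lesssim\ln^\nu(2n)$ with $\nu\ge0$.
We begin with the usual rounding of weights.

\begin{lemma}\label{lem:net}
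Suppose that $\bc(n)\lesssim n^\theta$ for some $\theta\ge0$.
For each $n$ there is a finite set $\Net_n\subset\Sigma_n$ with
$\ln|\Net_n|\lesssim n\ln^{1+\nu}(2n)$ such that every $f\in U$
is within uniform distance $2n^{-\alpha}$ of an element of $\Net_n$.
\end{lemma}

\begin{proof}
Put $L:=\bl(n)$, $C:=\bc(n)$ and $B:=nC$.
At most $n$ hidden neurons have an incoming edge or a nonzero bias, and the others output zero.
We may thus give every hidden layer width $n$.
For each depth, there are then at most $P:=Ln(n+d+1)$ positions for a weight.

Let $\Net_n$ arise by rounding all weights towards zero to multiples of
$\delta:=n^{-\alpha}/(LB^L)$.
Then $|\Net_n|\le L\,\bigl(P(2C/\delta+1)\bigr)^n$, which gives the stated size.
On $[0,1]^d$, the neurons in layer $j$ are bounded by $B^j$.
Their largest rounding error $E_j$ therefore satisfies
$E_j\le BE_{j-1}+n\delta B^{j-1}$ with $E_0=0$, whence $E_j\le j\delta B^j\le n^{-\alpha}$.
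So each $f\in U$ has distance at most $2n^{-\alpha}$ from the finite set $\Net_n$.
\end{proof}

The main step bounds the whole distribution of the difference of two functions with the same samples.

\begin{lemma}\label{lem:hit}
For every $m\in\N$ there are $x_1,\dots,x_m\in[0,1]^d$ such that
all $f,f'\in U$ that agree at these points satisfy
\[
  \Leb\bigl\{|f-f'|>8n^{-\alpha}\bigr\}\lesssim\frac nm\,\ln^{2+\nu}(2m)
  \qquad\text{for }n=1,\dots,m .
\]
\end{lemma}

\begin{proof}
We assume here that $\bc(n)\lesssim n^\theta$; for other $\bc$, see Appendix~\ref{app}.
Consider the sets
\[
  E_{n,g,g'}:=\{|g-g'|>4n^{-\alpha}\},\qquad n\le m,\quad g,g'\in\Net_n ,
\]
and put $\eps_n:=\frac1m\ln\bigl(2^{n+1}|\Net_n|^2\bigr)\lesssim\frac nm\ln^{1+\nu}(2n)$.
If $\Leb(E_{n,g,g'})>\eps_n$, then $m$ independent uniform points miss this set
with probability at most $e^{-m\eps_n}=2^{-n-1}|\Net_n|^{-2}$.
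These probabilities sum to at most $\frac12$.
We can thus fix points $x_1,\dots,x_m$ that meet every such set.

Let $f,f'\in U$ agree at these points, and choose $g,g'\in\Net_n$ within $2n^{-\alpha}$ of $f,f'$.
Then $E_{n,g,g'}$ contains no $x_i$, so its measure is at most $\eps_n$.
It does contain $\{|f-f'|>8n^{-\alpha}\}$.
\end{proof}

\begin{theorem}\label{thm:Lp}
Let $1\le p<\infty$. If $f,f'\in U$ agree at the points of Lemma~\ref{lem:hit}, then
\[
  \|f-f'\|_{L^p}\lesssim m^{-\min\{\alpha,1/p\}}\ln^{(3+\nu)/p}(2m).
\]
In particular, $\bdet(U,\iota_p)\ge\min\{\alpha,1/p\}$.
\end{theorem}

\begin{proof}
Let $t_j:=8\cdot2^{-j\alpha}$ and $J:=\lfloor\log_2m\rfloor$.
Since $|f-f'|\le2<t_0$, Lemma~\ref{lem:hit} with $n=2^j$ gives
\begin{equation}\label{eq:layers}
  \|f-f'\|_{L^p}^p\le t_J^p+\sum_{j=1}^Jt_{j-1}^p\,\Leb\{|f-f'|>t_j\}
  \lesssim m^{-\alpha p}+\frac{\ln^{2+\nu}(2m)}m\sum_{j=1}^J2^{j(1-\alpha p)} .
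\end{equation}
Each term of the last sum is at most $\max\{1,m^{1-\alpha p}\}$.
This proves the estimate, and \eqref{eq:fit} gives the bound on the order.
\end{proof}

The bounds for integration are the cases $p=1$ and $p=2$.

\begin{theorem}\label{thm:int}
We have $\bdet(U,T_{\int})\ge\min\{\alpha,1\}$ and
$\bMC(U,T_{\int})\ge\frac12+\min\{\alpha,\frac12\}$.
\end{theorem}

\begin{proof}
Sample $f$ at the points of Lemma~\ref{lem:hit}, and pick $f'\in U$ fitting these data.
The deterministic algorithm returns $T_{\int}f'$, with error at most $\|f-f'\|_{L^1}$.
The Monte Carlo algorithm draws independent uniform points $X_1,\dots,X_m$ and returns
\[
  T_{\int}f'+\frac1m\sum_{i=1}^m(f-f')(X_i).
\]
It uses $2m$ samples, has mean $T_{\int}f$, and has variance at most $\|f-f'\|_{L^2}^2/m$.
Now apply Theorem~\ref{thm:Lp}.
\end{proof}

\begin{remark}
For $\bc(n)\lesssim n^\theta$, \cite[Theorem 8.4]{GV} also asserts joint measurability in $(\omega,f)$.
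To obtain this, order $\Net_m$ and use, in place of $f'$, the first $g\in\Net_m$
that lies within $2m^{-\alpha}$ of some element of $U$ fitting the data.
This adds at most $2m^{-\alpha}$ to the bound on the $L^2$ error.
By Lemma~\ref{lem:net}, $U$ is compact, so the data for which a given $g$ qualifies form a compact set.
Hence $g$ is a Borel function of the data with finitely many values.
Thus Theorems~\ref{thm:Lp} and~\ref{thm:int} cover \cite[Theorems 6.3, 8.1 and 8.4]{GV} in full.
\end{remark}

\section{Hardness of approximation in \texorpdfstring{$L^2$}{L2} and of integration}\label{sec:hard}

We repeat the argument of Section~\ref{sec:unif-hard} with several hat functions
in place of one pyramid. This requires only $\bl^\ast\ge2$.
The case $\gamma=\gamma^\flat$ of the next theorem gives \cite[Theorems 7.1, 9.1 and 9.4]{GV}.

\begin{theorem}\label{thm:hard}
For $1\le\gamma\le\gamma^\ast$, we have
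\[
  \bMC(U,\iota_2)\le\mu_{1/2}(\gamma),\qquad
  \bdet(U,T_{\int})\le\mu_1(\gamma),\qquad
  \bMC(U,T_{\int})\le\tfrac12+\mu_{1/2}(\gamma).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (Test functions):}
Fix $s,u$ with
\begin{equation}\label{eq:region}
  0\le s<\min\{1,u\},\qquad s+u<\alpha+\gamma .
\end{equation}
Choose $\tau$ strictly between $s+u$ and $\alpha+\gamma$,
and take $\kappa$ and a large $n$ from Lemma~\ref{lem:ball}.
Put $\eta:=\kappa n^{-\alpha}$, $k:=\lceil n^s\rceil$, $m:=\lceil n^u\rceil\ge k$ and $r:=\frac1{4m}$.
For $j=1,\dots,2m$, let $y_j:=(2j-1)r$ and
\[
  \Lambda_j(x):=\varrho(r-|x_1-y_j|)
  =\varrho(x_1-y_j+r)-2\varrho(x_1-y_j)+\varrho(x_1-y_j-r).
\]
These functions are shallow of width $4$, and at each point at most one of them is nonzero.
They satisfy $\|\Lambda_j\|_\infty=r$, $T_{\int}\Lambda_j=r^2$ and $\|\Lambda_j\|_{L^2}^2=2r^3/3$.
As $4k\le n$ and $4k/r\le n^\tau$ for large $n$, Lemma~\ref{lem:ball} shows that
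\[
  f_{J,\sigma}:=\frac\eta r\sum_{j\in J}\sigma_j\Lambda_j
\]
lies in $U$ whenever $|J|=k$ and $\sigma\in\{\pm1\}^{2m}$.
For a deterministic algorithm $A$ with $m'$ samples,
let $I$ be the set of $j$ for which $\Lambda_j$ vanishes at all sampling points.
Then $|I|\ge2m-m'$.

\medskip\noindent
\textbf{Step 2 (Deterministic integration):}
If $m'=m$, choose $J\subset I$ with $|J|=k$ and $\sigma=(1,\dots,1)$.
The functions $\pm f_{J,\sigma}$ have the same samples and have integrals $\pm\eta rk$.
Hence $e_m^{\mathrm{det}}(U,T_{\int})\ge\eta rk$.

\medskip\noindent
\textbf{Step 3 (Monte Carlo algorithms):}
Let $J$ and $\sigma$ be independent and uniformly distributed, with $|J|=k$.
Put $a:=\eta\sqrt{2r/3}$ if $S=\iota_2$, and $a:=\eta r/\sqrt3$ if $S=T_{\int}$.
Reversing the signs $\sigma_j$ for $j\in I$ preserves the samples
and subtracts $2f_{J\cap I,\sigma}$ from $f_{J,\sigma}$.
The triangle inequality thus gives the first estimate in
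\[
  \EE_\sigma\|Sf_{J,\sigma}-A(f_{J,\sigma})\|
  \ge\EE_\sigma\|Sf_{J\cap I,\sigma}\|
  \ge a\,|J\cap I|^{1/2}\ge\frac{a\,|J\cap I|}{\sqrt k}.
\]
For $S=\iota_2$ the second estimate is an equality.
For $S=T_{\int}$ it holds because a sum $Z$ of $i\ge1$ independent signs
has $\EE Z^2=i$ and $\EE Z^4\le3i^2$, so that
$\EE|Z|\ge(\EE Z^2)^{3/2}(\EE Z^4)^{-1/2}\ge\sqrt{i/3}$ by H\"older's inequality.
Since $\EE_J|J\cap I|=k|I|/(2m)$, we obtain
\[
  \EE_{J,\sigma}\|Sf_{J,\sigma}-A(f_{J,\sigma})\|\ge a\sqrt k\,\Bigl(1-\frac{m'}{2m}\Bigr).
\]
Apply this with $A=A_\omega$ and $m'=\m(\omega)$, and take the expectation in $\omega$.
This yields $e_m^{\mathrm{MC}}(U,S)\ge a\sqrt k/2$.

\medskip\noindent
\textbf{Step 4 (Completing the proof):}
These bounds hold for infinitely many $m$, with
$\eta\asymp m^{-\alpha/u}$, $k\asymp m^{s/u}$ and $r\asymp m^{-1}$.
They prove the three claims with $q+(\alpha-qs)/u$ in place of $\mu_q(\gamma)$.
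It remains to let $(s,u)$ tend to a corner of the region \eqref{eq:region}.
The corner $(0,\alpha+\gamma)$ is always available.
If $\alpha+\gamma<2$, we also use $(\frac{\alpha+\gamma}2,\frac{\alpha+\gamma}2)$.
Otherwise we also use $(1,1)$ and $(1,\alpha+\gamma-1)$.
An infinite second coordinate means $u\to\infty$.
The resulting values are those listed in \eqref{eq:mu}.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:hit} for weights of arbitrary size}\label{app}

Without a polynomial bound on $\bc$, rounding gives too many networks or is not available.
We replace it by two published results, in which $C_0$ is an absolute constant.
\begin{enumerate}
\item[(a)] (\cite[Equation (2)]{BHLM})
  Fix a feedforward ReLU architecture with $W\ge2$ parameters, $L$ layers and an affine output neuron;
  edges may skip layers.
  As $F$ ranges over the functions it computes, the sets $\{F>0\}$ form a class
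  of VC dimension at most $C_0WL\ln W$.
\item[(b)] (The $\eps$-net theorem \cite{HW,BEHW})
  If such a class has VC dimension at most $V$, where $V\ge1$, and if $0<\delta<1$,
  then with probability at least $1-\delta$, a sample of $m$ independent uniform points meets
  every set in the class of measure greater than $C_0\bigl(V\ln(2m)+\ln(1/\delta)\bigr)/m$.
\end{enumerate}

Let $n\le m$, and let $L$ and $P$ be as in the proof of Lemma~\ref{lem:net}.
Every $g\in\Sigma_n$ fits one of at most $LP^n$ patterns,
each consisting of a depth and a list of $n$ positions that contains all nonzero weights.
For an ordered pair of patterns, the functions $g-g'-4n^{-\alpha}$ are computed by one architecture
with $O(n)$ parameters and at most $L$ layers, obtained by merging the two output neurons.
By (a), its VC dimension is $\lesssim n\ln^{1+\nu}(2n)$.

Apply (b) to each pair with $\delta=2^{-n-1}(LP^n)^{-2}$, noting that $\ln(1/\delta)\lesssim n\ln(2n)$.
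Over all pairs and all $n\le m$, the failure probabilities sum to at most $\frac12$.
So there are $x_1,\dots,x_m$ such that every set $\{g-g'>4n^{-\alpha}\}$
with $g,g'\in\Sigma_n$ and $n\le m$ that contains no $x_i$
has measure $\lesssim\frac nm\ln^{2+\nu}(2m)$.

If $f,f'\in U$ agree at these points, choose $g,g'\in\Sigma_n$ within $2n^{-\alpha}$ of $f,f'$.
The two sets $\{\pm(g-g')>4n^{-\alpha}\}$ contain no $x_i$,
and together they cover $\{|f-f'|>8n^{-\alpha}\}$. \qed

\begin{thebibliography}{99}
\footnotesize

\bibitem{AD} B.~Adcock and N.~Dexter.
The gap between theory and practice in function approximation with deep neural networks.
\emph{SIAM J. Math. Data Sci.} 3 (2021), 624--655.

\bibitem{AB} M.~Anthony and P.~L.~Bartlett.
Function learning from interpolation.
\emph{Combin. Probab. Comput.} 9 (2000), 213--225.

\bibitem{ABIS} M.~Anthony, P.~L.~Bartlett, Y.~Ishai, and J.~Shawe-Taylor.
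Valid generalisation from approximate interpolation.
\emph{Combin. Probab. Comput.} 5 (1996), 191--214.

\bibitem{BHLM} P.~L.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{J. Mach. Learn. Res.} 20 (2019). arXiv:1703.02930.

\bibitem{BGV} J.~Berner, P.~Grohs, and F.~Voigtlaender.
Learning ReLU networks to high uniform accuracy is intractable.
In \emph{ICLR}, 2023. arXiv:2205.13531.

\bibitem{Occam} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth.
Occam's razor.
\emph{Inform. Process. Lett.} 24 (1987), 377--380.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{J. ACM} 36 (1989), 929--965.

\bibitem{CS} F.~Cucker and S.~Smale.
On the mathematical foundations of learning.
\emph{Bull. Amer. Math. Soc.} 39 (2002), 1--49.

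\bibitem{GLT} P.~Grohs, S.~Lanthaler, and M.~Trautner.
Theory-to-practice gap for neural networks and neural operators.
arXiv:2503.18219, 2025.

\bibitem{GV} P.~Grohs and F.~Voigtlaender.
Proof of the theory-to-practice gap in deep learning via sampling complexity bounds
for neural network approximation spaces.
\emph{Found. Comput. Math.} 24 (2024), 1085--1143. arXiv:2104.02746.

\bibitem{GV2} P.~Grohs and F.~Voigtlaender.
Sobolev-type embeddings for neural network approximation spaces.
arXiv:2110.15304, 2021.

\bibitem{HW} D.~Haussler and E.~Welzl.
$\eps$-nets and simplex range queries.
\emph{Discrete Comput. Geom.} 2 (1987), 127--151.

\bibitem{H} S.~Heinrich.
Random approximation in numerical analysis.
In \emph{Functional Analysis (Essen, 1991)}, Dekker, 1994, 123--171.

\bibitem{NTS} B.~Neyshabur, R.~Tomioka, and N.~Srebro.
Norm-based capacity control in neural networks.
In \emph{COLT}, 2015.

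\end{thebibliography}

\end{document}
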